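# Volume Bounds Rank: A Square-Root Law for Low-Rank Correction of Noisy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the description length of a low-loss region bounds the rank of the update needed to reach it. Take any network of width $n$, any measurable loss, and isotropic Gaussian weights that achieve a target loss with probability at least $e^{-F}$, where $1\le F\le n^2$. With probability at least $1-e^{-F}$, the target can be reached by adding to each weight matrix a correction of rank $O\big(\sqrt{F\log(2n^2/F)}\big)$. For $F$ above an absolute constant, this order is optimal in the worst case. The classical bound is $O(\sqrt{Fn})$. We deduce a rank bound in terms of the exact Gibbs estimator of the local learning coefficient. For analytic losses with learning coefficient $\lambda$, we also show that, as $\epsilon\to0$, any error of size $\epsilon^\eta$ in a typical $\epsilon$-optimal parameter can be repaired to excess loss $2\epsilon$ with rank at most $1+\sqrt{8\lambda/\eta}$. The results establish that corrections exist; they do not give efficient algorithms.

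## 1 Introduction

Which forms of compression are controlled by the complexity of a neural network? Urdshals et al. (2025) measure complexity by a description length: the negative logarithm of the volume of parameters with loss within $\epsilon$ of the optimum. By singular learning theory its leading term is $\lambda\log(1/\epsilon)$, where $\lambda$ is the local learning coefficient (LLC). They connect this quantity to quantization by an informal argument, and to low-rank factorization and Gaussian noise by experiment. They also note that the low intrinsic dimension and rank of fine-tuning have no clear relation to the effective dimension of the model.

There is an obstacle to any theory relating volume to rank. Low-rank matrices have measure zero, and a region of nearly full measure can avoid them all. So volume cannot bound the rank of the weights themselves.

We show that it does bound the rank of a *correction*. This is the relevant rank when an adapter is trained on a random initialization, or used to repair a noisy or quantized model. Fixing a $k\times k$ block of weights to constant relative accuracy takes about $k^2$ nats and rank about $k$, which suggests a square-root law. We prove that law for every loss, and determine the logarithmic factor it needs.

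**Contributions.**

- **We prove a sharp square-root law** (Theorem 1). At width $n$, a region of Gaussian measure $e^{-F}$, $1\le F\le n^2$, is within rank $O\big(\sqrt{F\log(2n^2/F)}\big)$ of most Gaussian parameters. Depth does not enter. The main step is an isoperimetric inequality for exponentially small sets in the rank metric (Theorem 2).
- **We bound rank by the estimated LLC** (Theorem 3). Suppose that Gaussian noise raises the expected loss by $\Delta>\epsilon$, and that the exact Gibbs estimator, localized at the noise scale, is at most $\Lambda$ at inverse temperatures up to $\Lambda/\epsilon$. Then expected rank $O\big(\sqrt{\Lambda\log(\Delta/\epsilon)\log 2n}\big)$ brings the expected increase down to $\epsilon$.
- **We bound rank by the true LLC** (Theorem 4). For an analytic loss and $\epsilon\to0$, round a typical $\epsilon$-optimal parameter to $\eta\log_2(1/\epsilon)+O(1)$ bits per weight. A correction of rank at most $1+\sqrt{8\lambda/\eta}$ restores excess loss at most $2\epsilon$.

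Section 5 gives lower bounds for all three results.

## 2 Related Work

**Low-rank adaptation.** Low intrinsic dimension (Li et al., 2018; Aghajanyan et al., 2021) motivated low-rank adapters (Hu et al., 2022), which are also combined with quantization (Saha et al., 2024). The closest rank bound is due to Jang et al. (2024), following Barvinok (1995) and Pataki (1998). For a *linearized* network with a convex loss on $D$ scalar outputs, if an optimal update exists, then one exists whose rank satisfies $r(r+1)/2\le D$. We need neither linearization nor convexity, and description length replaces $D$. In exchange, our starting point is random or typical.

**Singular learning theory.** We use the learning coefficient of Watanabe (2009) and the local estimator of Lau et al. (2024). Troiani and Murfet (2026) develop the coding interpretation further. Ferry et al. (2026) study the learning coefficient of an adapter of given rank. We go in the other direction, from the coefficient of the full model to a sufficient rank.

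**Concentration in the rank metric.** Replacing one column of a matrix is a rank-one change. The bounded differences inequality (McDiarmid, 1989) therefore gives rank $O(\sqrt{Fn})$ in Theorem 1; Guntuboyina and Leeb (2009) use this argument for spectra. It is the best published bound we know for arbitrary sets, and it is vacuous once $F\ge n$. Ours is nontrivial until $F$ is of order $n^2$. For the number of positive eigenvalues of a Gaussian matrix, Majumdar et al. (2009) found the large-deviation rate $r^2/\log(n/r)$. Theorem 2 shows that this example is extremal up to constants.

**Techniques.** Bounding the distance between sets by approximating the projection onto constants is a classical method (Chung et al., 1996). Our approximation has zeros at the first few integers, as in Kahn et al. (1996), and geometrically spaced poles, as in Newman (1964). The point specific to our setting is that such rational functions define operators that are local in the rank metric.

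## 3 Theory: A Square-Root Law

### 3.1 Setup

A network has *width at most $n$* if each weight matrix has a side of length at most $n$. Biases count as matrices with one column. Transpose where needed, pad each matrix to $n$ columns with dummy parameters that the loss ignores, and stack the results. The parameter becomes a single matrix $w\in\mathbb R^{m\times n}$. A correction of rank $r$ to $w$ has rank at most $r$ in every layer, and none of our rank bounds depends on $m$.

The *rank metric* is $\operatorname{dist}(w,w')=\operatorname{rank}(w-w')$. Distances between sets and the word "Lipschitz" refer to this metric. The norm $\|w\|$ is the Frobenius norm. We write $G$ for a matrix of independent standard Gaussians and $\gamma$ for its law. Given $w^*$ and $\sigma>0$, let $\pi$ be the law of $w^*+\sigma G$. Translation and scaling preserve the rank metric, so statements about $\gamma$ transfer to $\pi$.

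Except in Theorem 4 and its proof, $c$ and $C$ denote positive absolute constants whose values may change.

### 3.2 Low-rank corrections

For $1\le F\le n^2$, put
$$\rho_n(F)=\sqrt{F\log(2n^2/F)}.$$

**Theorem 1.** *Let $1\le F\le n^2$.*

1. *Let $L$ be a Borel loss with $\pi\{L\le L_0\}\ge e^{-F}$. For $w\sim\pi$, outside an event of probability at most $e^{-F}$, there is a matrix $Z$ with*
$$\operatorname{rank}Z\le C\rho_n(F),\qquad L(w+Z)\le L_0.$$
2. *There is an absolute constant $F_0$ such that, if $F\ge F_0$ and $m\ge n$, some loss satisfying this hypothesis requires $\operatorname{rank}Z\ge c\rho_n(F)$ with probability at least $3/4$.*

Part 2 is proved in Section 5. Part 1 follows from the next inequality, proved in Section 4.

**Theorem 2.** *If $A,B\subset\mathbb R^{m\times n}$ are Borel sets with $\operatorname{dist}(A,B)\ge r$, where $1\le r\le n$, then*
$$\gamma(A)\gamma(B)\le C\exp\Big(-\frac{c\,r^2}{\log(2n/r)}\Big).$$

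To deduce part 1, take $\pi=\gamma$ and a compact $A\subset\{L\le L_0\}$ with $\gamma(A)\ge e^{-F}/2$. Let $r=C_0\rho_n(F)$ with $C_0\ge2$. If $r\ge n$ there is nothing to prove. Otherwise, $r\ge\sqrt F$ gives $\log(2n/r)\le\log(2n^2/F)$. Hence the open set $B=\{w:\operatorname{dist}(w,A)>r\}$ satisfies
$$\gamma(B)\le 2Ce^{F}e^{-cC_0^2F}\le e^{-F}$$
once $C_0$ is a large enough constant.

We also need a version for distributions. Let $f$ be Borel and 1-Lipschitz, with median $M$. Its oscillation is at most $n$. Apply Theorem 2 to $\{f\le M\}$ and $\{f\ge M+t\}$, and likewise to the lower tail. This gives $\gamma\{|f-M|\ge t\}\le Ce^{-ct^2/\log 2n}$ for all $t\ge0$. By the usual equivalence of sub-Gaussian conditions,
$$\log\mathbb E\,e^{\theta(f(G)-\mathbb Ef(G))}\le C\theta^2\log 2n\qquad(\theta\in\mathbb R).\tag{1}$$
Duality (Appendix B.1) turns this into the following statement.

**Proposition 1.** *For every probability measure $\mu$ there is a coupling of $w\sim\pi$ and $w'\sim\mu$ with*
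$$\mathbb E\operatorname{rank}(w'-w)\le C\sqrt{D_{\rm KL}(\mu\|\pi)\log 2n}.$$

### 3.3 Relation to the LLC

Let $L$ be Borel, bounded below and $\pi$-integrable. The localized Gibbs posterior and the estimated LLC are
$$p_\beta(dw)\propto e^{-\beta L(w)}\pi(dw),\qquad \hat\lambda(\beta)=\beta\big(\mathbb E_{p_\beta}L-L(w^*)\big).$$
This is the estimator of Lau et al. (2024), with localization strength $\sigma^{-2}$ and the sample size absorbed into $\beta$. The expectation is exact. The point $w^*$ need not be a minimum.

**Theorem 3.** *Let $\Delta=\mathbb E_\pi L-L(w^*)$, and let $0<\epsilon<\Delta$ and $\Lambda>0$. Suppose $\hat\lambda(\beta)\le\Lambda$ for all $0<\beta\le\Lambda/\epsilon$. Then $w\sim\pi$ admits a random correction $Z$ with*
$$\mathbb E\,L(w+Z)\le L(w^*)+\epsilon,\qquad \mathbb E\operatorname{rank}Z\le C\sqrt{\Lambda\log(\Delta/\epsilon)\log 2n}.$$

*Proof.* The function $e(\beta)=\mathbb E_{p_\beta}L-L(w^*)$ is continuous and nonincreasing on $[0,\infty)$. It satisfies $e(0)=\Delta$ and $e(\Lambda/\epsilon)\le\epsilon$. Choose $\beta\le\Lambda/\epsilon$ with $e(\beta)=\epsilon$. Since $e(t)$ is the derivative of $-\log\mathbb E_\pi \exp(-t(L-L(w^*)))$,
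$$D_{\rm KL}(p_\beta\|\pi)=\int_0^\beta(e(t)-\epsilon)\,dt\le\int_0^{\Lambda/\epsilon}\big(\min(\Delta,\Lambda/t)-\epsilon\big)\,dt=\Lambda\log\frac\Delta\epsilon.$$
Apply Proposition 1 with $\mu=p_\beta$ and set $Z=w'-w$. ∎

The true LLC describes a fixed network as $\epsilon\to0$. In that limit the bound in Theorem 3 eventually exceeds $n$. A bounded rank is recovered if the error to be repaired also shrinks, as any fixed power of $\epsilon$.

**Theorem 4.** *Let the excess loss $K\ge0$ be real analytic and not identically zero on a connected neighborhood of a closed cube $W\subset\mathbb R^{m\times n}$. Suppose $A_\epsilon=\{w\in W:K(w)\le\epsilon\}$ has volume at least $c\epsilon^\lambda$ for small $\epsilon$. Fix $\eta>0$.*

*There are sets $A'_\epsilon\subset A_\epsilon$ with $\operatorname{Vol}A'_\epsilon/\operatorname{Vol}A_\epsilon\to1$ as $\epsilon\to0$ such that the following holds. For every $w\in A'_\epsilon$ and every error $E$ with $\|E\|\le\epsilon^\eta$, there is $Z$ with*
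$$\operatorname{rank}Z\le1+\sqrt{8\lambda/\eta},\qquad \|Z\|\le C\epsilon^\eta,\qquad K(w+E+Z)\le2\epsilon.$$

By the volume law of singular learning theory, the hypothesis holds when $W$ is a small cube around a zero of $K$ and $\lambda$ is the LLC there. The proof, in Appendix B.2, is independent of Theorem 2.

### 3.4 Relation to compressibility

**Quantization.** Theorem 4 applies to ordinary rounding with $b=\eta\log_2(1/\epsilon)+O(1)$ bits per weight. The sufficient rank $r=1+\sqrt{8\lambda/\eta}$ and the precision $b$ then satisfy
$$(r-1)^2\,b=8\lambda\log_2(1/\epsilon)+O(1).$$

Theorems 1 and 3 apply to a known dithered quantizer with exactly Gaussian error (Hegazy and Li, 2022). For each weight $x$, draw from shared randomness a step $h=2\sigma\chi_3$ and an offset $u$ uniform on $[0,1]$, where $\chi_3$ is the length of a standard Gaussian vector in $\mathbb R^3$. Replace $x$ by $h(\operatorname{round}(x/h+u)-u)$. The error is $\sigma\chi_3$ times an independent uniform variable on $[-1,1]$, and so has law $N(0,\sigma^2)$. The quantized model therefore has law $\pi$.

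**Training and fine-tuning.** With $w^*=0$, Theorem 1 bounds the rank needed to fit a task from a Gaussian initialization. For fine-tuning, let $\mu$ and $\mu'$ be distributions of pretrained and fine-tuned weights. Gluing two couplings from Proposition 1 gives an update from $\mu$ to $\mu'$ of expected rank at most
$$C\sqrt{\log 2n}\,\Big(\sqrt{D_{\rm KL}(\mu\|\pi)}+\sqrt{D_{\rm KL}(\mu'\|\pi)}\Big).$$
This holds for every choice of $w^*$ and $\sigma$.

## 4 Methodology

We prove Theorem 2 by approximating the projection onto constants with an operator that cannot connect sets far apart in rank. Let $\mathcal H=L^2(\gamma;\mathbb C)$.

### 4.1 Operators of finite range

A bounded operator $T$ on $\mathcal H$ has *range at most $R$* if $\langle\varphi,T\psi\rangle=0$ whenever $\varphi$ and $\psi$ vanish outside Borel sets at distance greater than $R$. We use three properties.

1. The condition is preserved by adjoints, linear combinations, integrals and weak limits.
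2. It suffices to test $\varphi,\psi\in C_c^\infty$. Indeed, inner regularity reduces us to compact supports. The set $\{\operatorname{rank}>R\}$ is open, so small Euclidean neighborhoods of these supports are still at distance greater than $R$, and we can mollify.
3. Ranges add under composition. If $\psi$ vanishes outside a compact set $B$, then $T\psi$ vanishes almost everywhere outside the closed set $B+\{\operatorname{rank}\le R\}$. Apply this to both sides of $\langle T_1^*\varphi,T_2\psi\rangle$.

### 4.2 Multipliers of range two

We recall some standard facts (Janson, 1997, Chapter 4; Goodman and Wallach, 2009). The Hermite decomposition is $\mathcal H=\bigoplus_k\mathcal H_k$, with $\mathcal H_k\cong\operatorname{Sym}^k(\mathbb C^m\otimes\mathbb C^n)$. A contraction $M$ of $\mathbb C^n$ induces the contraction
$$\Gamma(M)=\bigoplus_k(I\otimes M)^{\otimes k}$$
of $\mathcal H$. The map $\Gamma$ preserves products and adjoints. A splitting $\mathbb R^n=V\oplus V^\perp$ gives
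$$\mathcal H=L^2(\mathbb R^m\otimes V)\otimes L^2(\mathbb R^m\otimes V^\perp),\qquad\Gamma(M_1\oplus M_2)=\Gamma(M_1)\otimes\Gamma(M_2).\tag{2}$$

Under the unitary group $U(n)$ we have an orthogonal decomposition $\mathcal H=\bigoplus_\nu\mathcal H_\nu$, indexed by partitions $\nu$ with at most $n$ parts. The space $\mathcal H_\nu\subset\mathcal H_{|\nu|}$ is a finite, possibly empty, sum of irreducible representations whose character is the Schur polynomial $s_\nu$. In particular, $\mathcal H_\varnothing$ consists of the constants and $\mathcal H_{(1)}=\mathcal H_1$.

A bounded function of $\nu$ defines an operator that acts on each $\mathcal H_\nu$ by the corresponding scalar. We call it a *multiplier*. Put
$$l_j=\nu_j+n-j,\qquad P_\nu(z)=\prod_{j=1}^n(z-l_j).$$
The $l_j$ are distinct nonnegative integers.

Let $u$ be uniform on the unit sphere of $\mathbb C^n$. For $|x|\le1$ with $x\ne1$, Schur's lemma shows that $\mathbb E_u\Gamma(I+(x-1)uu^*)$ is the multiplier
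$$\frac{s_\nu(x,1,\dots,1)}{s_\nu(1,\dots,1)}=\frac{(n-1)!}{(x-1)^{n-1}}\sum_{j=1}^n\frac{x^{l_j}}{P_\nu'(l_j)}.\tag{3}$$
This known identity follows by expanding Weyl's determinant formula in the first variable and applying the dimension formula to each minor; see Gorin and Panova (2015).

**Lemma 1.** *Let $z\in\mathbb R\setminus\mathbb Z$ and let $Q$ be a symmetric polynomial. If $Q(l_1,\dots,l_n)/P_\nu(z)$ is bounded in $\nu$, then this multiplier has range at most 2.*

*Proof.* Let $V_u=\operatorname{span}_{\mathbb R}(\operatorname{Re}u,\operatorname{Im}u)$. By (2), the operator $\Gamma(I+(x-1)uu^*)$ acts only on the factor $L^2(\mathbb R^m\otimes V_u)$. Two matrices with the same component in $\mathbb R^m\otimes V_u^\perp$ are at distance at most 2. By Fubini's theorem, the operator has range at most 2.

By (3), the same holds for the multiplier $D_\theta=\sum_je^{\mathrm i\theta l_j}/P_\nu'(l_j)$, for $0<\theta<2\pi$. Partial fractions give
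$$\int_0^{2\pi}e^{-\mathrm i\theta z}D_\theta\,d\theta=\sum_j\frac{\mathrm i(e^{-2\pi\mathrm iz}-1)}{(z-l_j)P_\nu'(l_j)}=\frac{\mathrm i(e^{-2\pi\mathrm iz}-1)}{P_\nu(z)}.$$
This proves the case $Q=1$.

By the Harish-Chandra isomorphism, some central element of the enveloping algebra of $\mathfrak{gl}_n$ acts on each $\mathcal H_\nu$ by $Q(l)$. The matrix units of $\mathfrak{gl}_n$ act on polynomials as $\sum_j(w_{ja}-\partial_{ja})\partial_{jb}$. So this element acts as a differential operator $\mathcal D$ with polynomial coefficients.

The formal adjoint of $\mathcal D$ with respect to $\gamma$ preserves polynomials, and hence acts on $\mathcal H_\nu$ by $\overline{Q(l)}$. For $\psi\in C_c^\infty$, integration by parts now shows that the $\nu$-component of $\mathcal D\psi$ is $Q(l)$ times that of $\psi$. Therefore
$$\frac{Q(l)}{P_\nu(z)}\,\psi=\frac1{P_\nu(z)}\,(\mathcal D\psi).$$
Since $\mathcal D$ does not enlarge supports, the case $Q=1$ and property 2 finish the proof. ∎

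We use two families of such multipliers.

**Counting multipliers.** For an integer $a\ge0$, let
$$I_a(\nu)=\mathbf 1\big[a\in\{l_1,\dots,l_n\}\big]=\lim_{z\to a}(z-a)\frac{P_\nu'(z)}{P_\nu(z)}.$$
For $0<|z-a|\le\frac12$, the expression under the limit is at most $n$ in absolute value. The operators therefore converge strongly, and $I_a$ has range at most 2. So does
$$N(\nu)=n-\sum_{a=0}^{n-1}I_a(\nu)=\#\{j:l_j\ge n\}.$$
This integer vanishes only for $\nu=\varnothing$.

**Damping multipliers.** Consider the half-integers $l_j-n+\frac12$. For $\nu=\varnothing$ they are $-\frac12,\dots,-(n-\frac12)$. For general $\nu$, exactly $N=N(\nu)$ of these values, say $-y_1,\dots,-y_N$, are missing. They are replaced by positive values $x_1,\dots,x_N$.

For an integer $p\ge1$, let $\Phi_p(\nu)$ be the ratio $P_\nu(n-\frac12+p)/P_\nu(n-\frac12-p)$, divided by its value at $\varnothing$. Cancelling common factors gives
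$$\Phi_p(\nu)=\prod_{j=1}^N\frac{x_j-p}{x_j+p}\cdot\frac{y_j-p}{y_j+p}.\tag{4}$$
Every factor has modulus at most 1, so $\Phi_p$ has range at most 2 by Lemma 1. Each $y_j\in[p/2,2p]$ contributes a factor of modulus at most $1/3$.

### 4.3 Approximating the projection onto constants

In the next lemma, the range grows additively in two parameters $s$ and $k$, while the exponent of the error is their product. This produces the square root.

**Lemma 2.** *Let $1\le s\le n$ and $k\ge2$ be integers, and let $J=\lceil\log_4(n/s)\rceil$. If $A$ and $B$ are Borel sets with $\operatorname{dist}(A,B)\ge4s+2kJ$, then $\gamma(A)\gamma(B)\le(4/9)^{ks}$.*

*Proof.* Define the multiplier
$$T=\prod_{a=1}^{2s-1}\Big(1-\frac Na\Big)\ \prod_{j=0}^{J-1}\big(\Phi_{2s4^j}\big)^k.$$
Its range is at most $2(2s-1+kJ)$, so $\langle\mathbf 1_A,T\mathbf 1_B\rangle=0$.

We have $T(\varnothing)=1$, and $T(\nu)=0$ when $1\le N<2s$. Suppose $N\ge2s$. The first product has modulus
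$$\binom{N-1}{2s-1}\le2^N\le4^{N-s}.$$
The numbers $y_1,\dots,y_N$ are distinct positive half-integers less than $n$, so at least $N-s$ of them lie in $[s,n]$. Each of these lies in $[p/2,2p]$ for one of the values $p=2s4^j$. By (4),
$$|T(\nu)|\le(4\cdot3^{-k})^{N-s}\le(2/3)^{ks}.$$
If $\Pi$ is the projection onto constants, it follows that
$$\gamma(A)\gamma(B)=\big|\langle\mathbf 1_A,(T-\Pi)\mathbf 1_B\rangle\big|\le(2/3)^{ks}\sqrt{\gamma(A)\gamma(B)}.\qquad∎$$

*Proof of Theorem 2.* Let $r_0=8\log_4(64n)$. First suppose $r\ge r_0$, and take $s=\lfloor r/8\rfloor\ge r/16$. Then
$$1\le J\le\log_4(64n/r)\le\min\{r/8,\ 5\log(2n/r)\}.$$
Hence $k=\lfloor r/(4J)\rfloor$ satisfies $k\ge2$ and $k\ge r/(8J)$. We have $4s+2kJ\le r$ and $ks\ge r^2/(128J)$, so Lemma 2 gives the result.

Now suppose $r<r_0$. By enlarging $C$ we may assume $r\ge12$, and by inner regularity that $A$ is compact and nonempty. The function $f=\operatorname{dist}(\cdot,A)$ is Borel and 1-Lipschitz. One of $A$ and $B$ lies in $\{|f-\mathbb Ef|\ge r/2\}$. Lemma 4 in Appendix A then gives
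$$\gamma(A)\gamma(B)\le2\exp\Big(-\frac{r^2}{128\log2n}\Big)+\frac1{2n}.$$
In this range, $r\le C\log2n$ and $\log2n\le C\log(2n/r)$. Both terms therefore have the required form. ∎

## 5 Lower Bounds

### 5.1 The logarithm in Theorem 1 is necessary

We prove part 2 of Theorem 1. It suffices to treat $m=n$, since the loss can ignore additional rows.

Let $\omega=(1+\mathrm i)/2$. The map $G\mapsto H=(\omega G+\bar\omega G^\top)/\sqrt n$ is a real-linear bijection onto the Hermitian matrices, and $H$ has the law of the Gaussian unitary ensemble. Its eigenvalues have joint density
$$p(x)\propto\prod_{i<j}(x_i-x_j)^2\,e^{-n\sum_jx_j^2/2}.$$
They form a determinantal process with the Hermite kernel (Anderson et al., 2010). Its one-point and two-point intensities satisfy three standard bounds:

- $q_2(x,y)\le q_1(x)q_1(y)$;
- $q_1\le Cn$ on $\mathbb R$, by Mehler's formula;
- $q_1\ge c_1n$ on $[-1,1]$ for large $n$, by the Plancherel–Rotach asymptotics.

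Let $f_t(G)$ count the eigenvalues of $H$ greater than $-t$. A rank-one change in $G$ changes $H$ by a matrix with at most one positive and at most one negative eigenvalue. By interlacing, $f_t$ is 1-Lipschitz. By (1), its variance is at most $C\log2n$. Symmetry gives $\mathbb Ef_0=n/2$.

Let $r\ge1$, $\delta=r/n$ and $\ell=\log(1/\delta)$, and assume $\ell\ge2$. We move about $r$ eigenvalues across zero, using the displacement
$$h(x)=\delta\min\{1,\ \ell^{-1}\log_+(1/|x|)\}.$$
Since $|h'|\le1/2$, the maps $x\mapsto x\pm h(x)$ are increasing bijections. Apply them to the eigenvalues of $H$, keeping the eigenvectors, and let $\mu_\pm$ be the resulting laws of $G$.

Write $h[x,y]=(h(x)-h(y))/(x-y)$. By unitary invariance and a change of variables in $p$,
$$\sum_\pm D_{\rm KL}(\mu_\pm\|\gamma)=\mathbb E\Big[-2\sum_{i<j}\log\big(1-h[x_i,x_j]^2\big)-\sum_j\log\big(1-h'(x_j)^2\big)+n\sum_jh(x_j)^2\Big].$$
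The intensity bounds show that this is at most
$$Cn^2\iint h[x,y]^2\,dx\,dy+Cn\int h'^2+Cn^2\int h^2.$$
Direct integration gives $\int h'^2\le2\delta/\ell^2$ and $\int h^2\le4\delta^2/\ell^2$. The double integral equals $2\pi$ times the least Dirichlet energy of an extension of $h$ to the upper half-plane. The radial extension has energy $\pi\delta^2/\ell$. Consequently
$$D_{\rm KL}(\mu_+\|\gamma)\le Cr^2/\ell.$$

Since $x+h(x)>0$ exactly when $x>-\delta$, the law of $f_0$ under $\mu_+$ is the law of $f_\delta$ under $\gamma$. Its mean is at least $n/2+c_1r$. Let $A=\{f_0\ge n/2+2c_1r/3\}$. If $r\ge C_1\sqrt{\log2n}$ for a large constant $C_1$, Chebyshev's inequality gives
$$\mu_+(A)\ge\tfrac34,\qquad\gamma\{f_0\le n/2+c_1r/3\}\ge\tfrac34.$$
Thus $\operatorname{dist}(G,A)\ge c_1r/3$ with probability at least $3/4$. The data processing inequality also gives
$$\log\frac1{\gamma(A)}\le\frac43\big(D_{\rm KL}(\mu_+\|\gamma)+\log2\big)\le\frac{Cr^2}\ell+1.$$

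Take $r=a\rho_n(F)$ for a constant $a\le1/20$. From $\log y\le\sqrt y$ we obtain $\ell\ge2+\frac14\log(2n^2/F)$. Hence $\gamma(A)\ge e^{-F}$ if $a$ is small enough and $F\ge2$. Finally, choose $F_0$ so that $F_0\le F\le n^2$ forces $n$ to be large and $r\ge C_1\sqrt{\log2n}$. This is possible because $\rho_n(F)^2\ge F_0\log 2n$ when $F\le n$, and $\rho_n(F)^2\ge\sqrt{F_0n}\log2$ when $F\ge n$. The loss $L=1-\mathbf 1_A$, with $L_0=0$, proves the claim. ∎

### 5.2 The dependence on the LLC

Let $X$ be a fixed $k\times k$ block of $w$, and take $L=K=\|X\|^{2M}$ for an integer $M\ge1$. Its learning coefficient is $\lambda=k^2/(2M)$.

**Theorem 3.** Take $w^*=0$, $\sigma=1$ and $M\le k^2$. Integration by parts gives $\mathbb E_{p_\beta}[2M\beta K+\|X\|^2]=k^2$, so we may take $\Lambda=\lambda$. Also,
$$k^{2M}\le\Delta=\prod_{j=0}^{M-1}(k^2+2j)\le(3k^2)^M.$$
For $\epsilon=(k^2/16)^M$, the quantity $\log(\Delta/\epsilon)$ has order $M$, and $\Lambda\log(\Delta/\epsilon)\le2k^2$.

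Suppose a correction achieves expected loss at most $\epsilon$. Let $Y$ be its block and $t=\operatorname{rank}Y\le k$. Jensen's inequality gives $\mathbb E\|X+Y\|^2\le k^2/16$. The Eckart–Young theorem gives $\|X+Y\|^2\ge\|X\|^2-t\|X\|_{\rm op}^2$. Since $\mathbb E\|X\|_{\rm op}^4\le Ck^2$,
$$\tfrac{15}{16}k^2\le\mathbb E\big[t\|X\|_{\rm op}^2\big]\le Ck\sqrt{k\,\mathbb Et}.$$
So $\mathbb Et\ge ck$, and Theorem 3 is optimal up to a factor $O(\sqrt{\log2n})$.

**Theorem 4.** Take $\eta<1/(2M)$, and let $E$ equal $\epsilon^\eta/\sqrt k$ times the identity on the block and zero elsewhere. For small $\epsilon$ and every $w\in A_\epsilon$, all singular values of the perturbed block exceed $(2\epsilon)^{1/(2M)}$. Any successful correction therefore has rank at least $k=\sqrt{2M\lambda}$. Letting $\eta$ approach $1/(2M)$ shows that the order $\sqrt{\lambda/\eta}$ is optimal.

## 6 Conclusion

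For any measurable loss, the Gaussian volume of a low-loss region bounds the rank needed to reach it from Gaussian weights, and we have found the worst-case order of that rank. This gives the LLC a rigorous consequence for low-rank compression. It also gives a test of LLC estimates: a lower bound on the rank needed to repair noise is, by Theorem 3, a lower bound on $\sup_\beta\hat\lambda(\beta)$.

The results have three limitations. They do not show that gradient descent finds the corrections. Theorem 3 concerns exact posterior expectations, which short sampling runs may not approximate. Finally, the bounds are one-sided for any individual loss: a thin slab has arbitrarily small volume, yet is within rank one of every matrix.

# Appendix

- **Appendix A** proves the lemmas used for short distances in Theorem 2 and for Theorem 4.
- **Appendix B** proves Proposition 1 and Theorem 4.

## A Lemmas

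**Lemma 3.** *If $f$ is Borel and 1-Lipschitz, then $\|\mathbb E[f(G)G]\|\le1$.*

*Proof.* The quantity to be bounded is the norm of the component $f_1\in\mathcal H_1$. The metric is integer-valued, so each $\lfloor f+t\rfloor$ is 1-Lipschitz. Since $f=\int_0^1\lfloor f+t\rfloor\,dt$, we may assume that $f$ is integer-valued.

The multiplier $S=2I_{n-1}-1$ is unitary and has range at most 2. It equals $1$ on constants and $-1$ on $\mathcal H_1$. The level sets $\{f=a\}$ and $\{f=b\}$ are at distance at least $|a-b|$. Hence, for every unit vector $\varphi$, the function
$$\theta\longmapsto\langle\varphi,e^{-\mathrm i\theta f}S\,e^{\mathrm i\theta f}\rangle$$
is a trigonometric polynomial of degree at most 2, bounded by 1. By Bernstein's inequality, its derivative at zero has modulus at most 2. Thus $2\|f_1\|_2\le\|Sf-f\|_2\le2$. ∎

**Lemma 4.** *If $f$ is Borel and 1-Lipschitz, then for $t\ge0$,*
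$$\gamma\{|f-\mathbb Ef|\ge t+3\}\le2\exp\Big(-\frac{t^2}{8\log2n}\Big)+\frac1{2n}.$$

*Proof.* We first damp the high Hermite degrees. With $V_u$ as in Lemma 1, and $\Pi_V$ the orthogonal projection onto $V$, put
$$g(w)=\mathbb E_{u,G}\,f\big(w\Pi_{V_u^\perp}+G\Pi_{V_u}\big).$$
Then $g$ is 1-Lipschitz, $|g-f|\le2$, and $\mathbb Eg=\mathbb Ef$. Moreover, $g=Rf$ for the operator $R=\mathbb E_u\Gamma(\Pi_{V_u^\perp})$, which preserves each $\mathcal H_k$.

The complexification of $V_u^\perp$ lies in $u^\perp$, so $0\le R\le\mathbb E_u\Gamma(I-uu^*)$. By (3) at $x=0$, the last operator is the multiplier
$$\mathbf 1[\nu_n=0]\prod_{j<n}\Big(1+\frac{\nu_j}{n-j}\Big)^{-1}\le\frac n{n+|\nu|}.$$
The Hermite components therefore satisfy $\|g_k\|_2\le\frac n{n+k}\|f_k\|_2$.

Let $(X_s)$ be standard Brownian motion in $\mathbb R^{m\times n}$. Put $v(s,x)=\mathbb Eg(x+\sqrt{1-s}\,G)$ and $M_s=v(s,X_s)$. The function $G\mapsto g(x+\sqrt{1-s}\,G)$ is 1-Lipschitz, so Lemma 3 gives
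$$\|\nabla_xv(s,x)\|=\frac{\|\mathbb E[g(x+\sqrt{1-s}\,G)\,G]\|}{\sqrt{1-s}}\le\frac1{\sqrt{1-s}}.$$
Set $\tau=(2n)^{-4}$. The martingale $M$ has quadratic variation at most $\log(1/\tau)=4\log2n$ up to time $1-\tau$. Hence
$$\mathbb P\big(|M_{1-\tau}-\mathbb Ef|\ge t\big)\le2e^{-t^2/(8\log2n)}.$$

Since $\operatorname{Var}f\le n^2/4$, the remaining increment satisfies
$$\mathbb E|g(X_1)-M_{1-\tau}|^2=\sum_{k\ge1}\big(1-(1-\tau)^k\big)\|g_k\|_2^2\le\tau\sum_{k\ge1}\frac{kn^2}{(n+k)^2}\|f_k\|_2^2\le\frac{\tau n^3}{16}\le\frac1{2n}.$$
Its modulus therefore exceeds 1 with probability at most $1/(2n)$. Together with $|f-g|\le2$, this proves the lemma. ∎

The next lemma uses an argument of Flanders (1962). Briët et al. (2024) prove a closely related inequality for the ranks of tensor slices.

**Lemma 5.** *Let $\mathcal N\subset\mathbb R^{m\times n}$ be a subspace of dimension at most $q$. There is a linear map $R:\mathcal N\to\mathbb R^{m\times n}$ with $\Pi_{\mathcal N}R=\mathrm{id}$, all of whose values have rank at most $2\sqrt q+1$. Its norm can be bounded in terms of $m$ and $n$ alone.*

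*Proof.* We may assume $1\le q\le mn$. Start with $\mathcal N'=\mathcal N$ and $V=\{0\}$. While some $v\in\mathbb R^n$ has $\dim(\mathcal N'v)\ge\sqrt q$, adjoin $v$ to $V$ and replace $\mathcal N'$ by $\{\xi\in\mathcal N':\xi v=0\}$. This takes at most $\sqrt q$ steps. Then choose $v_0$ maximizing $\dim(\mathcal N'v_0)$, adjoin it to $V$, and put $U=\mathcal N'v_0$. We have $\dim U<\sqrt q$.

We claim that if $\xi\in\mathcal N'$ and $\xi v_0=0$, then $\xi v\in U$ for every $v$. Suppose instead that $\xi v\notin U$. Choose $\xi_j\in\mathcal N'$ such that the vectors $\xi_jv_0$ form a basis of $U$. For small $t\ne0$, the vectors $\xi_j(v_0+tv)$ together with $\xi v=t^{-1}\xi(v_0+tv)$ are independent. This contradicts the choice of $v_0$.

Let $\mathcal X$ be the sum of the space of matrices with columns in $U$ and the space of matrices with rows in $V$. Its elements have rank at most $2\sqrt q+1$. If $\xi\in\mathcal N$ is orthogonal to $\mathcal X$, then $\xi V=0$ and the columns of $\xi$ are orthogonal to $U$. The claim forces $\xi=0$. Thus $\Pi_{\mathcal N}$ maps $\mathcal X$ onto $\mathcal N$, and we take $R$ to be a right inverse with values in $\mathcal X$.

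The same $\mathcal X$ works, with bounded right inverse, for all subspaces near $\mathcal N$. Compactness of the Grassmannians gives the uniform bound. ∎

## B Remaining Proofs

### B.1 Proof of Proposition 1

We follow the duality argument of Bobkov and Götze (1999), taking $\pi=\gamma$. Rank is bounded and lower semicontinuous. By Kantorovich duality (Villani, 2009, Theorem 5.10), the least expected rank over couplings is attained. It equals the supremum of $\int\varphi\,d\mu-\int\psi\,d\gamma$ over bounded continuous functions with $\varphi(w')-\psi(w)\le\operatorname{rank}(w'-w)$.

For such a pair, put $f(w)=\inf_Z\{\psi(w-Z)+\operatorname{rank}Z\}$. This function is upper semicontinuous and 1-Lipschitz, and $\varphi\le f\le\psi$. The variational formula for relative entropy and (1) give, for every $\theta>0$,
$$\int\varphi\,d\mu-\int\psi\,d\gamma\le\int f\,d\mu-\int f\,d\gamma\le\frac{D_{\rm KL}(\mu\|\gamma)}\theta+C\theta\log2n.$$
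Optimizing over $\theta$ completes the proof. ∎

### B.2 Proof of Theorem 4

Let $d=mn$. Constants may depend on $K$, $W$, $\lambda$ and $\eta$.

By resolution of singularities (Watanabe, 2009, Theorem 2.3) and compactness, there are finitely many analytic maps $g$, each defined near $[-2,2]^d$, with two properties. The sets $g([-1,1]^d)$ cover $W$, and each $K\circ g$ is a monomial times a nowhere vanishing analytic function. Put $J(u)=Dg(u)\operatorname{diag}(u)$.

Let $q=\lfloor2\lambda/\eta\rfloor$. Choose $0<\kappa<\eta/2$ with $(q+1)(\eta/2-\kappa)>\lambda+\kappa$, and set
$$\delta=\epsilon^{\lambda+\kappa},\qquad s=\epsilon^{\eta/2-\kappa}.$$

**Typical points have few narrow directions.** In each chart, the image of $\{u\in[-1,1]^d:|\det J(u)|\le\delta\}$ has volume at most
$$\int_{[-1,1]^d}\min\Big(C,\frac\delta{|u_1\cdots u_d|}\Big)du=O\big(\delta\log^d(1/\delta)\big)=o(\epsilon^\lambda).$$
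For small $\epsilon$, let $A'_\epsilon$ be $A_\epsilon$ with these images removed; for other $\epsilon$, let it be empty. Its relative volume tends to one.

Fix $w\in A'_\epsilon$ and write $w=g(u)$ with $u\in[-1,1]^d$. Then $J=J(u)$ satisfies $|\det J|>\delta$, and its singular values are bounded above. If $q+1$ of them were less than $s$, we would have $|\det J|\le Cs^{q+1}<\delta$ for small $\epsilon$. So the left singular vectors with singular value less than $s$ span a space $\mathcal N$ of dimension at most $q$. Let $R$ be the map given by Lemma 5.

**The other directions absorb the error.** For $\|z\|\le1$, put
$$\phi(z)=g\big(u_1(1+z_1),\dots,u_d(1+z_d)\big).$$
The monomial form of $K\circ g$ gives $K(\phi(z))\le2K(w)$ when $\|z\|\le c$. Taylor's theorem gives $\phi(z)=w+Jz+\zeta(z)$ with $\|\zeta(z)\|\le C\|z\|^2$. Both bounds are uniform in $u$.

For $y\in\mathbb R^{m\times n}$, define
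$$Z(y)=-R\Pi_{\mathcal N}y,\qquad z(y)=J^{-1}\big(y+Z(y)\big).$$
Since $y+Z(y)\in\mathcal N^\perp$, we have $\|z(y)\|\le C\|y\|/s$. On the ball $\|y\|\le2\epsilon^\eta$, for small $\epsilon$, this gives
$$\|z(y)\|\le C\epsilon^{\eta/2+\kappa},\qquad\|\zeta(z(y))\|\le C\epsilon^{\eta+2\kappa}\le\epsilon^\eta.$$
The continuous map $y\mapsto E-\zeta(z(y))$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point $y$, and there
$$w+E+Z(y)=w+Jz(y)+\zeta(z(y))=\phi(z(y)).$$
This parameter has excess loss at most $2\epsilon$. Finally, $\|Z(y)\|\le C\epsilon^\eta$ and $\operatorname{rank}Z(y)\le2\sqrt q+1\le1+\sqrt{8\lambda/\eta}$. ∎
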